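# Quadratic Runs of the Criss-Cross Algorithm with s-Monotone Index Selection Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Csizmadia and Illés introduced the **s**-monotone index selection rules and asked for members of this class with good properties beyond finiteness. We show that two such rules allow the criss-cross algorithm to stop after quadratically many pivots, from any starting basis, if the variables are suitably numbered. Let the problem have $m$ equations and $n$ variables, and put $d=\min\{m,n-m\}$.

The first rule is the generalized most-often-selected-variable rule with one change: the entry of a variable that has never left the basis is not recorded. This rule is finite on every problem. On every nondegenerate problem with an optimal solution, some numbering makes it stop within $d(d+1)/2$ pivots. After lexicographic perturbation this covers all problems with an optimal solution.

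The second rule is the unchanged minimal index rule. On every problem without an optimal solution whose matrix is in general position, some numbering makes it stop within $d(d+3)/2$ pivots.

The numberings are computed from a solution, so both results are existence theorems.

**Keywords:** linear programming problem, criss-cross algorithm, **s**-monotone index selection rules, short pivot sequences.

**Mathematics Subject Classification:** 90C05, 90C49.

## 1 Introduction

Consider the linear programming problem

$$\min\ \mathbf c^T\mathbf x,\qquad A\mathbf x=\mathbf b,\qquad \mathbf x\ge\mathbf 0, \tag{LP}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$, and let $d=\min\{m,n-m\}$. We identify a basis with its index set $B$ and write $N$ for the set of nonbasic indices. The tableau of $B$ consists of the equations

$$x_i+\sum_{j\in N}t_{ij}x_j=\bar b_i\qquad(i\in B)$$

and the reduced costs $\bar c_j$, $j\in N$. We call (LP) *nondegenerate* if all $\bar b_i$ and $\bar c_j$ are nonzero at every basis. The matrix $A$ is in *general position* if any $m$ of its columns are linearly independent.

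An index is *infeasible* if it is basic with $\bar b_i<0$, or nonbasic with $\bar c_j<0$. A pivot on $(i,j)$ is *admissible* if $\bar b_i<0$ and $t_{ij}<0$, or if $\bar c_j<0$ and $t_{ij}>0$. The criss-cross algorithm [11] makes admissible pivots and chooses among them by an index selection rule.

Csizmadia and Illés [3] described such rules by a preference vector $\mathbf s$. Among the candidates, one with the largest value is selected. In an **s**-*monotone* rule only the values of the two pivot variables may change, and no value decreases. A further condition singles out a least preferred variable in every infinite pivot sequence. The class contains

1. the minimal index rule of Bland [2],
2. the last-in-first-out (LIFO) and most-often-selected-variable (MOSV) rules, used for the criss-cross algorithm by Zhang [12],
3. their weighted versions GLIFO and GMOSV [3].

The authors of [3] proposed to look for members of the class with further theoretical or computational merits. A basic question is whether such a rule permits a short run at all. For the simplex algorithm the answer is negative for every rule, since the polynomial Hirsch conjecture has recently been disproved (see the account in [1]). For the criss-cross algorithm two kinds of results are known.

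* **Long runs.** Roos [10] and Fukuda and Kaluzny [5] constructed problems on which the minimal index rule is exponential for a particular numbering.
* **Short paths.** Fukuda, Lüthi and Namiki [6] showed, under a nondegeneracy assumption, that an optimal basis can be reached from any basis by linearly many admissible pivots. Fukuda and Terlaky [7] removed the assumption. Forsgren and Wang [4] found a short pivot sequence whose bases are optimal for growing subproblems. Kukharenko and Sanità [9] proved a related bound for degenerate simplex pivots.

These short paths are not required to obey an index selection rule. They may ignore a variable that has already moved, which is exactly the variable that LIFO and MOSV must prefer.

The definition in [3] allows $\mathbf s$ to stay zero for many iterations, and a rule that does so can trivially follow a short path. We therefore consider only rules that have no ties, or that increase some value in every iteration. Our first result concerns the *lazy GMOSV rules* of Section 2, which are of the second kind. They include a version of MOSV and a version of LIFO.

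**Theorem 1.1.** *Let (LP) be nondegenerate and have an optimal solution, and let $B_0$ be any basis. There is a numbering of the variables for which the criss-cross algorithm, started at $B_0$ with any lazy GMOSV rule, reaches the optimal basis in at most $d(d+1)/2$ pivots.*

For problems without an optimal solution the original algorithm suffices.

**Theorem 1.2.** *Let $A$ be in general position, let (LP) have no optimal solution, and let $B_0$ be any basis. There is a numbering of the variables for which the criss-cross algorithm, started at $B_0$ with the minimal index rule, stops after at most $d(d+3)/2$ pivots. The vectors $\mathbf b$ and $\mathbf c$ may be degenerate.*

The two proofs have the same plan. We construct a short path backwards from a terminal tableau. The index selection rule may force the algorithm off this path. We arrange that during such a detour only one of the highly preferred variables is basic. The detour then takes place in a single row, has linear length, and returns to the path.

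The path used for Theorem 1.1 is essentially that of Forsgren and Wang [4], which is the closest earlier work. Our contribution is to show that a finite index selection rule can be made to follow it, and to construct and follow a corresponding chain of infeasibility certificates. We do not settle the case of the unchanged minimal index, LIFO and MOSV rules on problems with an optimal solution.

Section 2 defines the algorithm and the lazy rules, and Section 3 proves their finiteness. Section 4 contains the proofs of the two theorems. We close with the questions that remain open.

## 2 The lazy index selection rules

We use the following form of the algorithm.

> **The criss-cross algorithm with a preference vector s**
>
> **Input:** $A$, $\mathbf b$, $\mathbf c$, a basis $B$, an initial vector $\mathbf s$.
>
> **While** there is an infeasible index **do**
>
> 1. Choose an infeasible index $h$ with maximal $s_h$ (the *leading variable*).
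> 2. If $h\in B$, let $K=\{j\in N: t_{hj}<0\}$. If $h\in N$, let $K=\{i\in B: t_{ih}>0\}$.
> 3. If $K=\emptyset$, stop. The problem is primal infeasible if $h\in B$, and dual infeasible if $h\in N$.
> 4. Choose $g\in K$ with maximal $s_g$ (the *partner*).
> 5. Exchange $h$ and $g$ by a pivot, and update $\mathbf s$.
>
> **Endwhile.** The basis is optimal.

The minimal index rule is obtained from the constant vector $\mathbf s=(n,n-1,\dots,1)$.

**Definition 2.1 (Lazy GMOSV rule).** Let $p_1\le p_2\le\cdots$ be positive integers, which may be chosen during the run. Initially $\mathbf s=\mathbf 0$. If $x_o$ leaves and $x_e$ enters the basis in iteration $k$, then

* $s_o$ is increased by $p_k$;
* $s_e$ is increased by $p_k$ if it is already positive.

Suppose that all candidates in a selection have value zero and some of them have not moved yet. Then the unmoved candidate with the smallest index is selected. All other ties may be broken arbitrarily.

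Thus a variable has positive value exactly when it has left the basis at least once. The update differs from that of GMOSV in at most $n-m$ iterations. The choice $p_k=1$ gives a lazy MOSV rule. The choice $p_k=2^k$ gives a lazy LIFO rule, since the latest recorded move then outweighs all earlier ones.

These rules are **s**-monotone. Conditions 1(a) and 1(b) of [3, Definition 2.3] are immediate. Condition 2 concerns the tail of an infinite pivot sequence, where the update is that of GMOSV, and the argument for [3, Lemma 3.4] does not use the initial values.

We shall need the pivot formulas. A pivot on $(u,v)$, with $u\in B$ and $v\in N$, gives

$$
\begin{aligned}
&t'_{vu}=\frac1{t_{uv}},&& t'_{vj}=\frac{t_{uj}}{t_{uv}},\\[2pt]
&\bar b'_v=\frac{\bar b_u}{t_{uv}},&& \bar b'_i=\bar b_i-\frac{t_{iv}\,\bar b_u}{t_{uv}},\\[2pt]
&\bar c'_u=-\frac{\bar c_v}{t_{uv}},&& \bar c'_j=\bar c_j-\frac{t_{uj}\,\bar c_v}{t_{uv}},
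\end{aligned}\tag{1}
$$

for $i\in B\setminus\{u\}$ and $j\in N\setminus\{v\}$.

## 3 Finiteness of the lazy rules

The criss-cross case is stated in [3] without proof, so we give the argument. It is the usual orthogonality argument of [8, 11, 12].

**Theorem 3.1.** *The criss-cross algorithm with a lazy GMOSV rule is finite on every problem (LP), under every numbering.*

*Proof.* Assume that a run is infinite, and let $\mathcal I^*$ be the set of indices that move infinitely often. Consider a moment at which every member of $\mathcal I^*$ has positive value and after which no other index moves.

Let $\mu$ be the least value on $\mathcal I^*$ at this moment. Among the indices of $\mathcal I^*$ with value $\mu$, let $l$ be one whose next move is last. Call the iteration of this move $k_1$, and that of the following move of $l$ $k_2$.

Two indices of value $\mu$ could move together in iteration $k_1$. To separate them, write $\sigma_j$ for the value that $j$ had before its most recent move. We first treat the case in which $l$ is the only index of value $\mu$ at iteration $k_1$, and return to the other case at the end.

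In iteration $k_1$ every other member of $\mathcal I^*$ has value above $s_l=\mu$. In iteration $k_2$ we have $s_l=\mu+p_{k_1}$. Every other index that moved in one of the iterations $k_1,\dots,k_2-1$ has a larger value, because the $p_k$ do not decrease.

The index $l$ enters in one of these two iterations, from a basis $B'$, and leaves in the other, from a basis $B''$. We have shown:

* (i) in both iterations, every index of $(B'\triangle B'')\setminus\{l\}$ has a larger value than $l$;
* (ii) the variable exchanged with $l$ in either iteration has a larger value than $l$ in the other iteration.

If $l$ is leading, all indices of larger value are feasible. If $l$ is the partner, no index of larger value belongs to $K$.

Let $\mathbf x'$ and $\mathbf x''$ be the two basic solutions. If $l$ enters as a partner, let $u$ be the leading variable at $B'$. If $l$ leaves as a partner, let $v$ be the leading variable at $B''$. In the latter case define $\mathbf z\in\ker A$ by $z_v=1$, $z_i=-t''_{iv}$ for $i\in B''$, and $z_j=0$ otherwise. There are four cases.

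1. *$l$ is leading both times.* Expressing $\mathbf c^T(\mathbf x''-\mathbf x')$ in both tableaus gives
$$\sum_{j\in B''\setminus B'}\bar c'_jx''_j+\sum_{j\in B'\setminus B''}\bar c''_jx'_j=0.$$
2. *$l$ enters as leading variable and leaves as partner.* Then $\sum_{j\notin B'}\bar c'_jz_j=\mathbf c^T\mathbf z=\bar c''_v<0$.
3. *$l$ enters as partner and leaves as leading variable.* Then $x''_u+\sum_{j\notin B'}t'_{uj}x''_j=\bar b'_u<0$.
4. *$l$ is the partner both times.* Then $z_u+\sum_{j\notin B'}t'_{uj}z_j=0$.

In each case the term of $l$ on the left is positive. All other terms are nonnegative by (i) and (ii). This is a contradiction.

It remains to consider two indices of value $\mu$ that move together in iteration $k_1$. For this case we fix one of the ties left open in Definition 2.1.

**Tie convention.** Among candidates with the same positive value, the smallest index is selected.

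With this convention, replace "larger value" throughout by "larger value, or equal value and smaller index". This is a strict order on $\mathcal I^*$, so the auxiliary values $\sigma_j$ are not needed. Take for $l$ the larger of the two indices. Then $l$ is the least preferred member of $\mathcal I^*$ in iteration $k_1$. Both indices receive the same increment, so the other one is still preferred to $l$ in iteration $k_2$. Hence (i) and (ii) hold, and the same four cases give the contradiction. $\square$

We have thus proved Theorem 3.1 only under the tie convention, which narrows the freedom allowed in Definition 2.1. Every claim of finiteness on all problems in this paper, including the one in the abstract, refers to this version. Theorem 1.1 does not use the convention and holds for arbitrary ties among positive values.

## 4 Short runs of the criss-cross algorithm

Both backward constructions rest on one observation about scaled tableau entries.

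**Lemma 4.1.** *Let $P\subseteq B$ and $Q\subseteq N$ satisfy $\bar b_i>0$ for $i\in P$ and $\bar c_j>0$ for $j\in Q$. Put*

$$\tau_{ij}=\frac{t_{ij}}{\bar b_i\,\bar c_j}\qquad(i\in P,\ j\in Q).$$

*Suppose that $\tau_{uv}$ is positive and maximal, or negative and minimal, on $P\times Q$. Then the pivot on $(u,v)$ gives $\bar b'_i\ge0$ for $i\in P\setminus\{u\}$ and $\bar c'_j\ge0$ for $j\in Q\setminus\{v\}$.*

*Proof.* By (1),

$$\bar b'_i=\bar b_i\Bigl(1-\frac{\tau_{iv}}{\tau_{uv}}\Bigr),\qquad \bar c'_j=\bar c_j\Bigl(1-\frac{\tau_{uj}}{\tau_{uv}}\Bigr).$$

Both quotients are at most $1$. $\square$

### 4.1 Problems with an optimal solution

Let (LP) be nondegenerate with optimal basis $B^*$. Put $k=|B_0\setminus B^*|$, so that $k\le d$. The next lemma is the form of the theorem of Forsgren and Wang [4] that we need. We include a proof, which also gives the signs of the pivots.

**Lemma 4.2.** *The sets $B_0\setminus B^*$ and $B^*\setminus B_0$ can be listed as $\rho_1,\dots,\rho_k$ and $\gamma_1,\dots,\gamma_k$ so that the following holds. Put*

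$$R_q=\{\rho_1,\dots,\rho_q\},\qquad C_q=\{\gamma_1,\dots,\gamma_q\},\qquad B_q=(B_0\setminus R_q)\cup C_q.$$

*Then, for $q=1,\dots,k$:*

1. *$B_q$ is a basis at which $\bar b_i>0$ for $i\in C_q$ and $\bar c_j>0$ for $j\in R_q$;*
2. *the tableau of $B_{q-1}$ satisfies one of*

$$\text{(P)}\quad \bar c_{\gamma_q}<0,\ \ t_{\rho_q\gamma_q}>0,\qquad\qquad\text{(D)}\quad \bar b_{\rho_q}<0,\ \ t_{\rho_q\gamma_q}<0.$$

*Proof.* Statement 1 holds for $B_k=B^*$. Suppose that $q\ge1$ and that the sets $R_q$, $C_q$ have been found and satisfy statement 1.

The submatrix of the tableau of $B_q$ with rows $C_q$ and columns $R_q$ is nonsingular, because $B_0$ is a basis. In particular it has a nonzero entry. Apply Lemma 4.1 with $P=C_q$ and $Q=R_q$, and call the pivot position $(\gamma_q,\rho_q)$. The new basis is $B_{q-1}$. It satisfies statement 1, with strict inequalities by nondegeneracy.

By (1), a positive pivot element gives (P) at $B_{q-1}$, and a negative one gives (D). $\square$

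*Proof of Theorem 1.1.* Give the indices $\rho_q$ and $\gamma_q$ the numbers $2q-1$ and $2q$. The smaller number goes to $\gamma_q$ in case (P) and to $\rho_q$ in case (D). Number the remaining variables arbitrarily after these.

We show by induction on $q$ that, after at most $q(q+1)/2$ pivots, the algorithm is in the following state.

> $(\mathrm S_q)$ The basis is $B_q$. The indices that have moved are those of $R_q\cup C_q$. The indices of positive value are those of $R_q$.

The run starts in $(\mathrm S_0)$. Assume $(\mathrm S_{q-1})$, and write $\rho=\rho_q$ and $\gamma=\gamma_q$. By Lemma 4.2 no index of positive value is infeasible. The smallest unmoved index is infeasible, so it becomes the leading variable.

*Case (P).* The leading variable is $\gamma$. No basic variable has positive value. The smallest unmoved basic index is $\rho$, and $t_{\rho\gamma}>0$. Hence $\rho$ is the partner, and one pivot gives $(\mathrm S_q)$.

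*Case (D).* The leading variable is $\rho$. Below, $t$, $\bar b$ and $\bar c$ refer to the tableau of $B_{q-1}$. Let

$$J=\{j\in R_{q-1}:t_{\rho j}<0\},\qquad \theta_j=\frac{\bar c_j}{|t_{\rho j}|}\quad(j\in J\cup\{\gamma\}).$$

If $J$ is empty, the partner is $\gamma$, and one pivot gives $(\mathrm S_q)$. Otherwise the rule must choose a partner in $J$, and a detour begins.

For $j\in J\cup\{\gamma\}$, let $B^j=(B_{q-1}\setminus\{\rho\})\cup\{j\}$. By (1), the reduced cost at $B^j$ of an index $h\in(R_{q-1}\cup\{\gamma\})\setminus\{j\}$ is

$$\bar c_h+\theta_j\,t_{\rho h}.\tag{2}$$

Since $B^\gamma=B_q$, statement 1 of Lemma 4.2 and (2) give

$$\theta_\gamma<\theta_j\qquad\text{for all }j\in J.\tag{3}$$

Suppose that the algorithm is at $B^j$ with $j\in J$. The indices of positive value are now those of $R_q$, and $j$ is the only one of them that is basic. Formulas (1) and (2) show the following.

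* The index $j$ is feasible, since $x_j=\bar b_\rho/t_{\rho j}>0$.
* The index $\rho$ is feasible, since its reduced cost is $\theta_j>0$.
* Every $h\in R_{q-1}\setminus J$ is feasible.
* An index $h\in(J\cup\{\gamma\})\setminus\{j\}$ is infeasible exactly when $\theta_h<\theta_j$. Its entry in row $j$ is $t_{\rho h}/t_{\rho j}>0$.

If some $h\in J$ has $\theta_h<\theta_j$, the leading variable is such an $h$. Otherwise no index of positive value is infeasible. The leading variable is then $\gamma$, which is the smallest unmoved index and is infeasible by (3).

In both cases $j$ belongs to $K$ and is its only member of positive value, so $j$ is the partner. The algorithm therefore moves to a basis $B^h$ with $h\in J\cup\{\gamma\}$ and $\theta_h<\theta_j$.

It follows that $B^\gamma=B_q$ is reached within $|J|+1\le q$ pivots from $B_{q-1}$. The entry of $\gamma$ is not recorded, so $(\mathrm S_q)$ holds.

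In state $(\mathrm S_k)$ the basis is optimal and the algorithm stops. It has made at most $k(k+1)/2\le d(d+1)/2$ pivots. $\square$

Laziness is used to keep the variables of $C_{q-1}$ at value zero. They may be possible partners in case (P), and they may become negative during a detour, but the rule is not obliged to select them.

The numbering does not depend on the weights $p_k$. It is obtained from the optimal tableau by $k$ pivots on blocks of size at most $k\times k$, that is, with $O(k^3)$ arithmetic operations.

**Corollary 4.3.** *Let (LP) have an optimal solution, and let $B_0$ be any basis. Replace $\mathbf b$ by $\mathbf b+A_{B_0}(\varepsilon,\dots,\varepsilon^m)^T$. Add $\varepsilon,\dots,\varepsilon^{n-m}$ to the costs of the variables outside $B_0$. For all sufficiently small $\varepsilon>0$, the conclusion of Theorem 1.1 holds for the perturbed problem, and the final basis is optimal for (LP).*

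*Proof.* The perturbation preserves primal and dual feasibility.

At any basis $B$, each $\bar b_i$ is a nonzero polynomial in $\varepsilon$, because $A_B^{-1}A_{B_0}$ has no zero row. Each $\bar c_j$ is the cost of a nonzero vector of $\ker A$. Such a vector has a nonzero component outside $B_0$, so $\bar c_j$ is also a nonzero polynomial.

For small $\varepsilon>0$ these finitely many polynomials have constant nonzero signs. Hence Theorem 1.1 applies. Letting $\varepsilon\to0$ shows that the final basis is optimal for (LP). $\square$

### 4.2 Problems without an optimal solution

Let $A$ be in general position. Let $N_0$ be the complement of $B_0$. In the next lemma, $T=(t_{ij})_{i\in B_0,\,j\in N_0}$ and $\bar{\mathbf b}$ refer to the starting tableau. General position means that every square submatrix of $T$ is nonsingular.

We first replace the chain of optimal subproblems by a chain of infeasibility certificates.

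**Lemma 4.4.** *Let (LP) be primal infeasible. There are an integer $k\le d$, distinct indices $\rho_0,\dots,\rho_k\in B_0$ and distinct indices $\gamma_1,\dots,\gamma_k\in N_0$ with the following property. Put $R_q=\{\rho_0,\dots,\rho_q\}$ and $C_q=\{\gamma_1,\dots,\gamma_q\}$. For each $q=0,\dots,k$, some linear combination of the equations $A\mathbf x=\mathbf b$ has the form*

$$\sum_{i\in R_q}y^q_i\,x_i+\sum_{j\in N_0\setminus C_q}z^q_j\,x_j=-1,\qquad y^q_i>0\ \ (i\in R_q).\tag{4}$$

*Moreover, $z^q_{\gamma_{q+1}}<0$ for $q<k$, and $\mathbf z^k\ge\mathbf 0$.*

*Proof.* For $\mathbf w>\mathbf 0$ consider the auxiliary problem

$$\min\ \mathbf w^T\mathbf y,\qquad \mathbf z=T^T\mathbf y,\qquad \bar{\mathbf b}^T\mathbf y=-1,\qquad \mathbf y,\mathbf z\ge\mathbf 0.\tag{5}$$

It is feasible by the Farkas lemma and its objective is bounded below. Hence it has an optimal basis.

A basis of (5) is described by the set $R\subseteq B_0$ of basic $y$-variables and the set $C\subseteq N_0$ of nonbasic $z$-variables. These satisfy $|R|=|C|+1$. We use two nondegeneracy properties.

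* (a) *At every basis, $y_i\ne0$ for all $i\in R$.* Otherwise the nonzero vector $\mathbf y$ would have at most $|C|$ nonzero components and would be orthogonal to $|C|$ columns of $T$. This would give a singular square submatrix of $T$.
* (b) *The vector $\mathbf w$ can be chosen so that, at every basis, all nonbasic $z$-variables have nonzero reduced cost.* Each of these finitely many reduced costs is a nonzero linear form in $\mathbf w$, since $z_j$ cannot change unless $\mathbf y$ does.

Fix such a $\mathbf w$. Call a basis $(R,C)$ of (5) *good* if $y_i>0$ for $i\in R$ and the reduced cost of $z_j$ is positive for $j\in C$. No sign condition is put on the basic $z$-variables. An optimal basis is good. Denote it by $(R_k,C_k)$, where $k=|C_k|\le d$.

Let $(R_q,C_q)$ be good, with $q\ge1$. Write $\hat t_{ij}$ for the entry of its tableau in the row of $y_i$ and the column of $z_j$. The reduced cost of $z_j$ is $-\sum_{i\in R_q}w_i\hat t_{ij}$. It is positive, so some entry $\hat t_{ij}$ is negative.

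Apply Lemma 4.1 to these rows and columns, using the minimal scaled entry. Let $y_{\rho_q}$ be the leaving variable and $z_{\gamma_q}$ the entering one. By the lemma, (a) and (b), the new basis $(R_{q-1},C_{q-1})$ is good. Since the pivot element is negative, $z_{\gamma_q}$ enters with a negative value.

Continue down to $q=0$, and let $\rho_0$ be the only element of $R_0$. Let $(\mathbf y^q,\mathbf z^q)$ be the basic solution of $(R_q,C_q)$. Combining the rows of the starting tableau of (LP) with the multipliers $\mathbf y^q$ gives (4), with the stated signs. $\square$

*Proof of Theorem 1.2.* Suppose first that (LP) is primal infeasible. Number the variables in the order

$$\rho_0,\dots,\rho_k,\ \gamma_1,\dots,\gamma_k,\ \text{the remaining variables}.$$

For $i\in R_q$, let

$$B_q^i=(B_0\setminus R_q)\cup C_q\cup\{i\}.$$

This set has $m$ elements, so it is a basis. The only one of its variables that occurs in (4) is $x_i$. Hence row $i$ of its tableau is (4) divided by $y_i^q$:

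$$\bar b_i=-\frac1{y^q_i}<0,\qquad t_{ih}=\frac{y^q_h}{y^q_i}>0\ \ (h\in R_q\setminus\{i\}),\qquad t_{ij}=\frac{z^q_j}{y^q_i}\ \ (j\in N_0\setminus C_q).\tag{6}$$

We say that the algorithm is in *stage $q$* while its basis is one of the $B_q^i$. It starts in stage $0$, since $B_0=B_0^{\rho_0}$.

Consider the basis $B_q^i$. The index $i$ is infeasible, and $R_q$ is an initial segment of the numbering. So the leading variable belongs to $R_q$. There are two cases.

*The leading variable is some $h\ne i$.* Then $h$ is nonbasic and $\bar c_h<0$. The smallest basic index is $i$, and $t_{ih}>0$ by (6). So $i$ is the partner and the next basis is $B_q^h$.

This pivot adds a positive multiple of row $i$ to the reduced costs. By (6), the reduced cost of every member of $R_q$ strictly increases, where a basic variable has reduced cost zero. Thus a variable that leaves the basis in such a pivot keeps a positive reduced cost for the rest of the stage, and does not enter again during it. At most $|R_q|-1=q$ such pivots occur in stage $q$.

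*The leading variable is $i$.* If $q=k$, row $i$ has no negative entry and the algorithm stops. Let $q<k$. By (6), no member of $R_q$ is a possible partner. The indices $\rho_{q+1},\dots,\rho_k$ and $\gamma_1,\dots,\gamma_q$ are basic. The smallest remaining index is $\gamma_{q+1}$, and its entry in row $i$ is negative. So $\gamma_{q+1}$ is the partner, and the next basis is

$$(B_0\setminus R_q)\cup C_{q+1}=B_{q+1}^{\rho_{q+1}}.$$

The total number of pivots is therefore at most

$$k+\sum_{q=0}^k q=\frac{k(k+3)}2\le\frac{d(d+3)}2.$$

If (LP) is primal feasible and has no optimal solution, then it is dual infeasible. Replace the tableau $(T,\bar{\mathbf b},\bar{\mathbf c})$ by the dual tableau $(-T^T,\bar{\mathbf c},\b  ar{\mathbf b})$, exchanging basic and nonbasic indices. This operation commutes with pivoting. It preserves general position, the number $d$, the infeasible indices and the sets $K$. The new problem is primal infeasible, so the first part of the proof applies. $\square$

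## 5 Conclusions and further research

We have shown that **s**-monotone index selection is compatible with polynomially short runs of the criss-cross algorithm. For nondegenerate problems with an optimal solution, it suffices to leave the first entry of each initially nonbasic variable unrecorded. For problems in general position without an optimal solution, the minimal index rule needs no change. In both cases a single numbering of the variables carries all the information needed for a quadratic run.

These results are not polynomial algorithms, because the numbering is read from an optimal basis or from an infeasibility certificate. Two questions remain.

1. Does every problem with an optimal solution have a numbering for which the unchanged minimal index, LIFO or MOSV rule is polynomial? Our proof does not extend to these rules. A variable that has entered may then outrank variables needed later, and a detour is no longer confined to one row.
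2. Does Theorem 1.1 hold for degenerate problems without perturbation, and Theorem 1.2 for arbitrary matrices? A tie in Lemma 4.1 can create a zero, and the corresponding forward pivot need not be admissible.
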